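\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\simi}{\mathsf{sim}}
\newcommand{\wt}{\mathsf{weight}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tt}{\widetilde{\Theta}}

\title{Learning Hierarchies with Nearly Optimal\\ Query and Round Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a hidden hierarchical clustering of $n$ elements from an exact oracle. The hierarchy is a rooted tree with positive weights and at most $k$ children per node. A \emph{pair} query returns the depth at which two elements separate. This is the classical problem of reconstructing a phylogeny from distances, which takes $\Theta(nk\log_k n)$ queries when adaptivity is unlimited. We determine its randomized query complexity for every $n$, $k$ and number of rounds $r$, up to polylogarithmic factors, and up to a constant factor for every constant even $r$. For constant $r$ and $k\le n^{1/(r+1)}$ the answer is $\Theta(n^{1+1/r}k^{1-1/r})$. For larger $k$ it depends on the parity of $r$. In particular, if $k=n^{\alpha}$ for a constant $0<\alpha<1$, then the least number of rounds that permits $\Ot(nk)$ queries is exactly $2\lceil 1/\alpha\rceil$.

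We then allow queries on sets of at most $s$ elements. A \emph{strong} query returns the weighted subtree spanned by the set, and a \emph{weak} query returns only the total weight of that subtree. Black, Mazumdar and Saha showed that for flat partitions and $s\le\sqrt n$, one round of weak queries is almost as powerful as one round of strong queries. We prove this for trees of any depth, degree and positive weights: $\Tt(n^2/s^2)$ non-adaptive randomized queries of either kind are necessary and sufficient. More generally, we determine the randomized complexity of both query types for all $n,k,r,s$, up to polylogarithmic factors. With no limit on the query size, one fixed family of $O(n\log^5 n)$ weak queries determines every hierarchy.
\end{abstract}

\tableofcontents

\section{Introduction}

Many clusterings are nested: species form genera, products form categories, and documents form topics. We consider the problem of recovering such a structure from queries on small sets of elements. A \emph{hierarchy} on a set $U$ of $n$ elements is a rooted tree with leaf set $U$, in which every internal node has at least two children and every node $v$ has a real weight $w(v)>0$. The leaves below $v$ form the \emph{cluster} $C_v$. The \emph{depth} of $v$ is the total weight of $v$ and its ancestors. In a \emph{$k$-hierarchy} every node has at most $k$ children. The learner knows $k$, and all oracle answers are exact.

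A \emph{pair query} on $x,y\in U$, possibly with $x=y$, returns the depth of their lowest common ancestor,
\[
\simi(x,y)=\sum_{v\,:\,x,y\in C_v}w(v).
\]
These values determine the hierarchy, and they satisfy
\begin{equation}\label{eq:ultra}
\simi(x,z)\ge\min\{\simi(x,y),\simi(y,z)\}.
\end{equation}
Pair queries are equivalent to distance queries in a phylogeny. Read $w(v)$ as the length of the edge above $v$, and let the edge above the root end in an extra leaf $\rho$. Then $d(x,\rho)=\simi(x,x)$ and $d(x,y)=\simi(x,x)+\simi(y,y)-2\simi(x,y)$. Reconstruction from such distances has been studied since \cite{WSSB77}, and its fully adaptive query complexity is $\Theta(nk\log_k n)$ \cite{Hei89,KZZ03}.

\paragraph{Learning hierarchies with pair queries in few rounds.}
Experiments and crowd tasks are run in batches. An \emph{$r$-round} algorithm submits $r$ batches of queries, each chosen after the earlier ones have been answered. It is \emph{non-adaptive} if $r=1$. For partitions into $k$ classes, Black, Mazumdar and Saha \cite{BMS25} determined the deterministic tradeoff between queries and rounds. Chakrabarty, Dudeja and Saulpic \cite{CDS26} then showed that three randomized rounds suffice for $\Ot(nk)$ queries and that two do not. To our knowledge, the corresponding tradeoff for trees was not known.

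We determine it for randomized algorithms, up to polylogarithmic factors. Trees of bounded degree behave like sorting, with complexity $\Theta(n^{1+1/r})$ for constant $r$. Large degrees behave differently. Progress is then made over pairs of rounds, and for odd $r$ there is a polynomial range of $k$ in which the complexity does not grow with $k$, apart from logarithmic factors.

\paragraph{Subset queries that return one number.}
The second discovery of \cite{BMS25} concerns queries on sets of size $s\le\sqrt n$. In one round, counting the classes that a set meets is almost as useful as seeing how the set is partitioned. The analogous query for a hierarchy returns the total weight of the clusters that the set meets. For unit weights this is again the number of clusters met. In biology it is the \emph{phylogenetic diversity} of the set \cite{Fai92}. The answer now adds up contributions from as many as $n$ levels with unknown weights. We show that it is still almost as useful as the whole spanned subtree, with no dependence on the number of levels.

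\paragraph{Organization.}
Section~\ref{sec:results} states the results. Sections~\ref{sec:LB} and~\ref{sec:UB} prove the lower and upper bounds for pair queries. Sections~\ref{sec:weak} and~\ref{sec:strong} treat weak and strong subset queries. The notation $\Ot$ and $\Tt$ hides a fixed power of $\log n$. Throughout, $2\le k\le n$, and in the lower bounds $n\ge1024$.

\subsection{Results}\label{sec:results}

\subsubsection{Pairwise Queries}

The number of queries needed per element is described by a function $G=G_r(n,k)$. We set $G_1=n$, and for $r\ge2$,
\begin{equation}\label{eq:G}
G_r(n,k)=
\begin{cases}
n^{1/r}k^{1-1/r} & \text{if } k\le n^{1/(r+1)},\\[2pt]
\max\big\{k,\ (nk)^{2/(r+2)}\big\} & \text{if } k> n^{1/(r+1)} \text{ and $r$ is even},\\[2pt]
\max\big\{k,\ n^{2/(r+1)},\ k^{2/3}(nk)^{2/(3r+3)}\big\} & \text{if } k> n^{1/(r+1)} \text{ and $r$ is odd}.
\end{cases}
\end{equation}

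\begin{theorem}[Pair query upper bound]\label{thm:UB}
For every $r\ge1$ there is a randomized $r$-round algorithm that always recovers a hidden $k$-hierarchy and makes $O(rnG\log n)$ pair queries in expectation. The bound improves to $O(rnG)$ if $r$ is even, if $r=1$, or if $k\le n^{1/(r+1)}$.
\end{theorem}

\begin{theorem}[Pair query lower bound]\label{thm:LB}
Every randomized $r$-round algorithm that recovers each $k$-hierarchy with probability at least $2/3$ makes $\Omega(nG)$ pair queries in the worst case. The implied constant is absolute. The bound holds even if the weights are integers, all leaves have the same known depth, and only the unweighted tree has to be output.
\end{theorem}

For $r=2\lceil\log_k n\rceil$ we have $G=k$, so the algorithm attains the fully adaptive bound $O(nk\log_k n)$. There is no need to use more rounds, and the two theorems therefore agree to within $O(\log^2 n)$ for every $r$. If $k=n^\alpha$ for a constant $0<\alpha<1$, one round fewer already makes $G/k$ polynomial in $n$. Hence $\Ot(nk)$ queries take exactly $2\lceil1/\alpha\rceil$ rounds.

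As an example of the odd case, the complexity of three rounds is
\[
\Theta(n^{4/3}k^{2/3})\ \text{ for } k\le n^{1/4},\qquad
\Tt(n^{3/2})\ \text{ for } n^{1/4}\le k\le n^{2/5},\qquad
\Tt(n^{7/6}k^{5/6})\ \text{ for } k\ge n^{2/5}.
\]
We leave open whether the logarithmic factor for odd $r$ is necessary. We also leave open the deterministic tradeoff.

\subsubsection{Subset Queries}

Following \cite{BMS25}, we consider two oracles on sets $S\subseteq U$ of size at most $s$, where $2\le s\le n$.
\begin{itemize}
\item A \emph{weak query} returns $\wt(S)=\sum_{v\,:\,C_v\cap S\neq\emptyset}w(v)$.
\item A \emph{strong query} returns $\simi(x,y)$ for all $x,y\in S$, that is, the weighted hierarchy induced on $S$.
\end{itemize}
A strong query determines the weak one, and $s^2$ pair queries determine the strong one.

\paragraph{The non-adaptive case.}
By Theorem~\ref{thm:LB}, one round requires $\Omega(n^2/s^2)$ strong queries, even for binary trees. Weak queries nearly attain this for all $s\le\sqrt n$, with no bound on the degree.

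\begin{theorem}[Non-adaptive weak queries]\label{thm:NA}
For every $s\ge2$ and $0<\delta<1$, there is a non-adaptive randomized algorithm that recovers any hierarchy with probability at least $1-\delta$ from
\[
O\Big(\Big(\frac{n^2}{s^2}+n\log n\Big)\log\frac n\delta\,\log s\Big)
\]
weak queries of size at most $s$. It uses polynomially many arithmetic operations.
\end{theorem}

Thus the total weights of $O(n\log^3 n)$ subtrees, each with at most $\sqrt n$ leaves and all chosen in advance, reveal the tree with high probability. The theorem covers partitions, since a partition defines a hierarchy in which $\wt(S)$, for nonempty $S$, is $1+|S|$ plus the number of classes met. For that case the bound of \cite{BMS25} is $O(\frac{n^2}{s^2}\log\frac n\delta+n\log^4\frac n\delta\log s)$. Our first term is larger by a factor $\log s$, and our second term is smaller.

If large queries are allowed, the same sets work for all hierarchies at once.

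\begin{theorem}[A universal family]\label{thm:det}
For every $n$ there exists a family of $O(n\log^5 n)$ subsets of $U$, of unrestricted size, whose weak answers determine every hierarchy on $U$. Given the family, decoding takes polynomially many arithmetic operations.
\end{theorem}

\paragraph{The adaptive case.}
Combining Theorem~\ref{thm:NA} with our results for pairs gives the tradeoff in all four parameters.

\begin{theorem}[$r$-round subset queries]\label{thm:subset}
For all $r\ge1$ and $2\le k,s\le n$, the number of queries of size at most $s$ that a randomized $r$-round algorithm needs in order to recover a $k$-hierarchy, including its weights, with probability at least $2/3$ is
\[
\Tt\Big(\frac{nG}{s^2}+n\Big)\ \text{ for weak queries},\qquad
\Tt\Big(\frac{nG}{s^2}+\frac ns\Big)\ \text{ for strong queries}.
\]
\end{theorem}

Up to polylogarithmic factors, the two oracles are therefore equally powerful exactly when $s\le\sqrt G$.

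\subsection{Additional Related Work}

Bastide and Groenland \cite{BG23} study fully adaptive distance queries for trees, including randomized lower bounds. Afshar, Goodrich, Matias and Osegueda \cite{AGMO20} reconstruct bounded-degree trees in $O(\log n)$ rounds from relative-distance or path queries. Emamjomeh-Zadeh and Kempe \cite{EK18} study hierarchical clustering from queries on triples that reveal no weights. Pachter and Speyer \cite{PS04} show that the weights of \emph{all} subtrees on $m$ leaves determine a tree with at least $2m-1$ leaves. Weak queries for partitions were introduced in \cite{CL24,BLMS24}. Our degree bound also applies to the parents of leaves, so for $r\ge2$ partitions into $k$ large classes are not a special case of $k$-hierarchies.

We use several known ideas. Splitting a problem by comparison with random landmarks is standard in parallel sorting, geometry and graph reconstruction \cite{AAV86,CS89,MZ21}. Finding representatives by querying all pairs in a sample of square-root size comes from \cite{CDS26}. In Theorem~\ref{thm:NA}, we follow \cite{BMS25} in working from large clusters to small ones, subtracting what is known, and using queries of size $\sqrt{n/c}$ for clusters of size $c$. Isolating one informative pair in a query and then appealing to the connectivity of a random graph comes from \cite{BLMS24}. The merging scheme in Theorem~\ref{thm:det} is inspired by the adaptive algorithm of \cite{CL24}.

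\section{Lower Bound for Pair Queries}\label{sec:LB}

This section proves Theorem~\ref{thm:LB}. Our hard instances are tries of random strings. A \emph{template} is a sequence of distributions $\mu_1,\dots,\mu_L$, called \emph{levels}, each on at most $k$ symbols. Each element $x$ independently receives a string $z(x)$. It consists of independent symbols drawn from $\mu_1,\dots,\mu_L$, then six uniform bits, and then a fixed name of $x$ written in $\lceil\log_2 n\rceil$ bits. The \emph{overlap} of $x$ and $y$ is the length of the longest common prefix of their strings, and $\simi(x,y)$ is one more than the overlap. This is a $k$-hierarchy with integer weights and a known common leaf depth.

For each template, Yao's principle lets us fix a deterministic $r$-round algorithm that makes at most $q$ queries and outputs the right tree with probability at least $2/3$. Queries with $x=y$ are useless. If $\{x,y\}$ is queried, we call it a query \emph{at} $x$ with \emph{partner} $y$. Let $D_x$ be the number of queries at $x$, so that $\sum_xD_x\le2q$. We say that $x$ is \emph{exposed} if it has a partner with overlap at least $L$. The following lemma is proved in Section~\ref{sec:deferred}.

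\begin{lemma}[Exposure]\label{lem:expose}
Fix a nonempty set of strings of length $L$, each of probability at least $512/n$, and let $\pi$ be their total probability. Call $x$ \emph{marked} if $z(x)$ starts with one of them. The expected number of exposed marked elements is at least $\pi n/2$.
\end{lemma}

\paragraph{Warm-up: $\Omega(nk)$ queries for any number of rounds.}
Take one level, uniform on $a=\min\{k,\lfloor n/512\rfloor\}$ symbols, and mark everything. Fix the strings of all elements except $x$, and run the algorithm while answering every query at $x$ with overlap $0$. The resulting list of partners of $x$ does not depend on $z(x)$, and the real run follows this list until $x$ is exposed. Hence the probability that $x$ is exposed and $D_x\le a/8$ is at most $1/8$. At most $16q/a$ elements have $D_x>a/8$. Lemma~\ref{lem:expose} gives $n/2\le n/8+16q/a$, so $q=\Omega(nk)$.

\subsection{Proof Overview}

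We reveal all strings except $z(x)$ and track how much of $z(x)$ is known after each round. Suppose its first $\ell$ symbols are known. A query distinguishes between values of a later symbol only if the partner matches $z(x)$ on everything before that symbol. If the later symbol comes from a large alphabet, even such a query usually just rules out one value. A large alphabet therefore slows the algorithm in two consecutive rounds: the round that reaches it and the round that resolves it. Placing large alphabets at suitable intervals gives every term of \eqref{eq:G} except the last term for odd $r$.

That last term uses a node with both common and rare children. We arrange for elements to reach this node after round $r-2$, with almost no member of a rare child identified. In round $r-1$ most rare elements are then compared with nobody from their own child. They enter the last round with many candidates for their nearest neighbor.

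\subsection{Proof of Theorem~\ref{thm:LB}}

Let $m_i$ be the largest probability of a symbol under $\mu_i$. A \emph{$\Gamma$-schedule} is a sequence $0=\ell_0<\ell_1<\dots<\ell_t<L$, with $t\le r$, such that
\begin{equation}\label{eq:schedule}
\prod_{i=\ell_{j-1}+1}^{\ell_j+1}m_i\le\frac1\Gamma\qquad(1\le j\le t).
\end{equation}
Fix $x$. In the \emph{censored run} for $x$, the overlap reported for a query at $x$ in round $j\le t$ is capped at $\ell_j$. All other answers are truthful. (On inconsistent answers the algorithm may behave in any fixed way.) Among the partners of $x$ in round $j$ of this run, consider those whose overlap with $x$ is at least $\ell_j$. Let $E_j$ be the set of their symbols in position $\ell_j+1$, and put $e_j=|E_j|\,m_{\ell_j+1}$.

Every element \emph{survives} round $0$. The element $x$ \emph{survives round $j$} if it survives round $j-1$, $e_j\le1/2$, and its own symbol in position $\ell_j+1$ is not in $E_j$. We prove the next lemma in Section~\ref{sec:deferred}.

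\begin{lemma}[Schedule]\label{lem:schedule}
For a $\Gamma$-schedule, an element $x$ and $0\le j\le t$, the following hold.
\begin{enumerate}
\item If $x$ survives round $j$, the censored and real runs have the same answers in rounds $1,\dots,j$. In particular, no query at $x$ in these rounds has overlap above $\ell_j$.
\item Given the other strings, survival of round $j$ depends only on the first $\ell_j+1$ symbols of $z(x)$. Condition on the other strings, the first $\ell_j$ symbols of $z(x)$, and survival of round $j$. Then the real queries of rounds $1,\dots,j+1$ are fixed. Symbol $\ell_j+1$ takes each value with at most twice its original probability, and the later symbols are independent of it and keep their original law.
\item We have $\sum_{j=1}^t\E\big[e_j\cdot\mathbf 1(x\text{ survives round }j-1)\big]\le2\E[D_x]/\Gamma$. The probability that $x$ does not survive round $t$ is at most $4\E[D_x]/\Gamma$.
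\end{enumerate}
\end{lemma}

\paragraph{Uniform templates.}
Let $A=n^{1/r}k^{1-1/r}$. Let $H=(nk)^{2/(r+2)}$ for even $r$ and $H=n^{2/(r+1)}$ for odd $r$. Comparing exponents shows that $A\le H$ when $k\le n^{1/(r+1)}$ and $H\le A$ otherwise. We prove $q=\Omega(n\min\{A,H\})$. By the warm-up we may assume $\min\{A,H\}\ge4096k$.

Let $a$ be the largest power of two not above $k$, and let $\Gamma$ be the largest power of two not above $\min\{A,H\}/1024$. Then $\Gamma\ge2a$. Define
\[
c_r=\Gamma,\qquad c_j=\Gamma/\min\{c_{j+1},a\}\quad(j=r-1,\dots,1).
\]
Each $c_j$ is a power of two and at least $2$. The template has $r$ stages. Stage $j$ starts with one uniform level on $\min\{c_j,a\}$ symbols and continues with uniform bits until it has $c_j$ outcomes in total. For $j<r$ let $\ell_j$ be the last level of stage $j$, and let $\ell_r=L-1$. Stage $r$ has at least two levels, so $\ell_r>\ell_{r-1}$. By the choice of the $c_j$, this is a $\Gamma$-schedule.

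If $\Gamma\ge a^2$, then $c_j=\Gamma/a$ for all $j<r$, and $\prod_jc_j=\Gamma^r/a^{r-1}$. Otherwise $c_{r-1},c_{r-2},\dots$ alternate between $\Gamma/a$ and $a$. The product is then $\Gamma^{(r+2)/2}/a$ for even $r$ and $\Gamma^{(r+1)/2}$ for odd $r$. Since $a>k/2$, the product is at most $n/512$ in every case, so we may mark all strings. An element that survives round $r$ is not exposed. Lemmas~\ref{lem:expose} and~\ref{lem:schedule} give $n/2\le8q/\Gamma$, as required.

\paragraph{A template with rare children.}
It remains to treat odd $r\ge3$ when $G=k^{2/3}(nk)^{2/(3r+3)}\ge n^{2/(r+1)}$. This inequality is equivalent to $n\le k^{(r+2)/2}$. Put $\gamma_0=G/k$, so that
\[
n=k^{(r-1)/2}\gamma_0^{3(r+1)/2},\qquad\text{and hence}\qquad\gamma_0^{r+1}\le k.
\]
By the warm-up we may assume $\gamma_0\ge8$. Let $\gamma\ge2$ be the power of two in $(\gamma_0/8,\gamma_0/4]$, let $\kappa=\lfloor k/2\rfloor$, and let $t=r-2$. We show that $q=\Omega(n\kappa\gamma)$. The template consists of the following levels, in order:
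\begin{itemize}
\item $u$ uniform bits, where $u$ is chosen below;
\item $t$ uniform levels with alphabet sizes $\gamma^3,\kappa,\gamma^3,\dots,\kappa,\gamma^3$, all of which are at most $k$;
\item one \emph{skewed} level, with $\kappa$ common symbols of probability $(1-1/\gamma)/\kappa$ each and $\kappa$ rare symbols of probability $1/(\gamma\kappa)$ each;
\item $2\log_2\gamma$ uniform bits.
\end{itemize}
Mark the strings that have a rare symbol, so $\pi=1/\gamma$. Each has probability $2^{-u}\kappa^{-(r-1)/2}\gamma^{-3(r+1)/2}$. For $u=0$ this is at least $4^6/n$, so we can choose $u\ge0$ to place it in $[512/n,1024/n)$. The values $\ell_j=u+j$ for $1\le j\le t$ form a $\Gamma$-schedule with $\Gamma=\kappa\gamma^3$, and the skewed level is level $\ell_t+1$.

Call an element a \emph{survivor} if it survives round $t$. We first claim that
\begin{equation}\label{eq:rarefail}
\Pr[x\text{ is marked and is not a survivor}]\le\frac{8\E[D_x]}{\gamma\Gamma}.
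\end{equation}
Fix the other strings and the first $\ell_j$ symbols of $z(x)$, and suppose that $x$ survives round $j-1$. It then fails to survive round $j$ with probability at most $2e_j$. For $j<t$ this event is independent of the skewed symbol, so $x$ fails and is marked with probability at most $2e_j/\gamma$. For $j=t$ that probability is at most
\[
\frac{\mathbf 1(e_t>1/2)}\gamma+\frac{|E_t|}{\gamma\kappa}\le\frac{4e_t}\gamma,
\]
because $m_{\ell_t+1}\ge1/(2\kappa)$. Now Lemma~\ref{lem:schedule}(3) gives \eqref{eq:rarefail}.

The \emph{group} of $x$ is the set of elements that share its first $\ell_t+1$ symbols. Every exposed marked element $x$ falls into one of the following four cases. We bound the expected number of elements in each.

\emph{Case 1: the group of $x$ has more than $2^{15}\gamma^2$ other members.} Given $z(x)$, the expected number of other members is at most $1024\gamma^2$. By Markov's inequality this case contributes at most $n/(32\gamma)$.

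\emph{Case 2: the group has at most $2^{16}\gamma^2$ members, and one of them is not a survivor.} That member is marked. By \eqref{eq:rarefail} this case contributes at most $2^{16}\gamma^2\cdot16q/(\gamma\Gamma)=2^{20}q/(\kappa\gamma^2)$.

\emph{Case 3: all members are survivors, and $x$ has a partner $y$ in its group before round $r$.} By Lemma~\ref{lem:schedule}(1), this pair is first queried in round $r-1$. Let $J_{xy}$ be the event that $\{x,y\}$ is first queried in round $r-1$, both elements are survivors, and $y$ is marked. Condition on $x$ being a survivor, on its first $\ell_t$ symbols, and on all other strings. This fixes the real queries through round $r-1$. If the pair is first queried in that round, it also fixes whether $y$ is a survivor. Indeed, by Lemma~\ref{lem:schedule}(1) this depends only on the strings of $y$ and of its real partners in rounds $1,\dots,t$, and $x$ is not one of those partners. So the conditioning decides $J_{xy}$, and Lemma~\ref{lem:schedule}(2) gives
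\[
\Pr[J_{xy}\text{ and $x,y$ are in the same group}]\le\frac2{\gamma\kappa}\Pr[J_{xy}].
\]
Applying Lemma~\ref{lem:schedule}(2) to $y$ instead gives $\sum_x\Pr[J_{xy}]\le(2/\gamma)\E[D_y]$. This case therefore contributes at most $8q/(\kappa\gamma^2)$.

\emph{Case 4: $x$ has no partner in its group before round $r$.} Fix the other strings and the first $\ell_t$ symbols of $z(x)$. Run the algorithm with all overlaps at $x$ capped at $\ell_t$. This determines a set $P$ of partners for $x$ in round $r$, and in the present case these are its real partners in that round. Given that $x$ is marked, its symbols in positions $\ell_t+1,\dots,L$ are uniform over $\kappa\gamma^2$ possibilities. So if $|P|\le\kappa\gamma^2/32$, then $P$ exposes $x$ with conditional probability at most $1/32$. At most $64q/(\kappa\gamma^2)$ elements have more real partners than that. This case contributes at most $n/(32\gamma)+64q/(\kappa\gamma^2)$.

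Adding the four cases and using Lemma~\ref{lem:expose}, we obtain
\[
\frac n{2\gamma}\le\frac n{16\gamma}+O\Big(\frac q{\kappa\gamma^2}\Big).
\]
Hence $q=\Omega(n\kappa\gamma)=\Omega(nG)$, which completes the proof of Theorem~\ref{thm:LB}.\qed

\subsection{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:expose}]
Fix the other strings and the first $L$ symbols of $z(x)$. These determine the run until $x$ is exposed. They therefore decide whether $x$ is exposed, and if it is not, they determine the output. In that case let $y\ne x$ be the first element below the parent of $x$ in the output tree. The next six bits of $x$ agree with those of $y$ with probability $1/64$.

If the output is correct, then $y$ has the largest overlap with $x$ among all other elements. So either the six bits agree, or no other element shares the first $L+6$ symbols of $x$. For marked $x$ the latter has probability at most $(1-8/n)^{n-1}<1/50$. Thus the probability that $x$ is marked and unexposed and the output is correct is at most $\pi(1/64+1/50)<\pi/25$.

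The number $N$ of marked elements has mean $\pi n\ge512$ and variance at most $\pi n$. Hence
\[
\E[N\cdot\mathbf 1(\text{the output is correct})]\ge\tfrac23\pi n-\sqrt{\pi n}\ge0.6\,\pi n.
\]
Subtracting $\pi n/25$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
If symbol $\ell_j+1$ of $x$ avoids $E_j$, then the cap changes no answer in round $j$. Part (1) follows by induction.

Fix the other strings. The censored answers through round $j$, the censored queries through round $j+1$, and the set $E_j$ all depend only on the first $\ell_j$ symbols of $z(x)$. By induction, survival of round $j-1$ depends only on the first $\ell_{j-1}+1\le\ell_j$ symbols. Given the first $\ell_j$ symbols, survival of round $j$ is therefore either impossible, or it is the event that symbol $\ell_j+1$ avoids a fixed set of probability at most $e_j\le1/2$. Together with (1), this proves (2).

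For (3), condition as in (2) for round $j-1$. The partners of $x$ in round $j$ are then fixed, and they are the same in both runs. Each has overlap at least $\ell_j$ with probability at most $2\prod_{i=\ell_{j-1}+1}^{\ell_j}m_i$. By \eqref{eq:schedule}, each contributes at most $2/\Gamma$ to the expectation of $e_j$. Summing over $j$ gives the first bound. Given the first $\ell_j$ symbols and survival of round $j-1$, the probability of not surviving round $j$ is at most $e_j$ if $e_j\le1/2$, and is $1$ otherwise. It is thus at most $2e_j$, which gives the second bound.
\end{proof}

\section{Low-Round Algorithm using Pair Queries}\label{sec:UB}

We describe the algorithm in a form that also serves for subset queries. The operation $\Learn(W)$ takes one round and reveals $\simi$ on $W\times W$. The \emph{area} of a run is the sum of $|W|^2$ over all its calls, and its \emph{volume} is the sum of $|W|$. The number of pair queries is at most the area, so the following proposition implies Theorem~\ref{thm:UB}.

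\begin{proposition}\label{prop:area}
There is an $r$-round algorithm that uses only calls to $\Learn$, always recovers a $k$-hierarchy, and has expected volume $O(rn)$ and expected area $O(rnG\log n)$. The expected area is $O(rnG)$ if $r$ is even, if $r=1$, or if $k\le n^{1/(r+1)}$.
\end{proposition}

The algorithm calls $\Learn(\{x\})$ for every $x$ in the first round. It maintains a family of disjoint \emph{open} sets, initially $\{U\}$, such that $\simi(x,y)$ is known unless $x$ and $y$ lie in a common open set. In round $r$ it calls $\Learn$ on every open set, so it is always correct. The area of that round is the \emph{potential} $\Phi=\sum_{X\text{ open}}|X|^2$. The earlier rounds serve to reduce $\Phi$.

\subsection{Splitting by Landmarks}

To \emph{split} a set $X$ by a nonempty set of \emph{landmarks} $\Lambda\subseteq X$, cut $X$ into $\lceil|X|/|\Lambda|\rceil$ parts of size at most $|\Lambda|$, and call $\Learn$ on the union of each part with $\Lambda$. This has area $O(|X||\Lambda|)$ and volume $O(|X|)$. Group the elements $x\in X\setminus\Lambda$ into \emph{buckets} according to the vector $(\simi(x,\lambda))_{\lambda\in\Lambda}$. If $\simi(x,\lambda)<\simi(y,\lambda)$, then \eqref{eq:ultra} forces $\simi(x,y)=\simi(x,\lambda)$. So we may replace the open set $X$ by its buckets.

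Let $v(x)$ be the lowest ancestor of $x$ whose cluster meets $\Lambda$. It determines the vector of $x$. Conversely, if $\lambda$ maximizes $\simi(x,\lambda)$, then $v(x)$ is the ancestor of $\lambda$ at depth $\simi(x,\lambda)$. Each bucket therefore corresponds to one node $v$, whose depth is known. The bucket is the union of at most $k$ \emph{pieces}, namely the nonempty sets $X\cap C_{v'}$ where $v'$ is a child of $v$ with no landmark below it. The pieces are not known. However, two elements of the bucket lie in the same piece exactly when their similarity exceeds the depth of $v$. By Cauchy--Schwarz, any union $B$ of pieces of one bucket satisfies
\begin{equation}\label{eq:CS}
|B|^2\le k\sum_{\text{pieces }P\subseteq B}|P|^2.
\end{equation}

Suppose that a bucket $B$ is split again, by $\Lambda'\subseteq B$. The pieces that miss $\Lambda'$ form one new bucket, called the \emph{remainder} of $B$. We can recognize it because its node still has the depth of $v$. Every other new bucket lies inside one piece of $B$. If $\Lambda'$ is empty we make no queries, and the remainder is $B$.

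\begin{lemma}\label{lem:pieces}
If $X$ is split by $h$ independent uniform draws from $X$, its pieces satisfy $\E\sum_P|P|^2\le|X|^2/h$.
\end{lemma}

\begin{proof}
We have $\sum_P|P|^2=\sum_x|P(x)|$, where $P(x)$ is the piece of $x$, taken to be empty for a landmark. If $|P(x)|\ge i$, then the lowest cluster that contains $x$ and has at least $i$ elements in $X$ contains no landmark. This has probability at most $e^{-ih/|X|}$. Summing over $i\ge1$ gives $\E|P(x)|\le|X|/h$.
\end{proof}

A \emph{random $g$-split} is a split by $\lceil2g\rceil$ uniform draws. By Lemma~\ref{lem:pieces} and \eqref{eq:CS}, applying it to all open sets multiplies the expected potential by at most $k/(2g)$. When $k$ is large, two rounds can do better than two such splits. A \emph{phase} treats each open set $X$ as follows.
\begin{enumerate}
\item Perform a random $G$-split of $X$. In the same round call $\Learn(R_X)$, where $R_X$ consists of $\lceil\sqrt{G|X|}\rceil$ further uniform draws from $X$.
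\item For each bucket $B$, we now know how $R_X\cap B$ divides into pieces. Split $B$ using one element of $R_X$ from each piece that meets $R_X$.
\end{enumerate}
A phase has area $O(nG)$, since $k\le G$, and volume $O(n)$. Let $\Phi$ be the potential before it. The new open sets other than remainders lie inside pieces, so their expected potential is at most $\Phi/(2G)$. A piece that misses $R_X$ lies inside a piece of the split that $R_X$ would produce. Lemma~\ref{lem:pieces} therefore gives
\begin{equation}\label{eq:missed}
\E\sum_{\text{pieces }P\subseteq X\setminus R_X}|P|^2\le\frac{|X|^{3/2}}{\sqrt G}.
\end{equation}
By \eqref{eq:CS}, the remainders inside $X$ have expected potential at most $k|X|^{3/2}/\sqrt G\le|X|^2/(2G)+k^2|X|/2$. The new potential thus has expectation at most $\Phi/G+k^2n/2$. Since $G\ge2$, after $j$ phases starting from $\{U\}$ we have
\begin{equation}\label{eq:phases}
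\E\Phi\le n^2/G^j+k^2n.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:area}}

We repeatedly use the bounds $xe^{-x/a}\le a$ and $x^2e^{-x/a}\le a^2$ for $x\ge0$ and $a>0$.

\paragraph{Small degree, or at most two rounds.}
If $k\le n^{1/(r+1)}$ or $r\le2$, then $G=n^{1/r}k^{1-1/r}$. Apply random $G$-splits in rounds $1,\dots,r-1$. Each round has area $O(nG)$ and volume $O(n)$. At the end, $\E\Phi\le n^2(k/G)^{r-1}=nG$.

\paragraph{Large degree and even $r\ge4$.}
Here $G\ge k$ and $n\le G^{(r+2)/2}/k$. Run $(r-4)/2$ phases. By \eqref{eq:phases}, the resulting potential $\Phi_0$ satisfies $\E\Phi_0\le2nG^3/k$. Run one more phase in rounds $r-3$ and $r-2$. In round $r-2$, for each bucket $B$ created in round $r-3$, also call $\Learn(R_B)$, where $R_B$ consists of $\lceil\sqrt{G|B|}\rceil$ new uniform draws from $B$.

After this phase, the open sets other than remainders have expected potential at most $nG^2/k$. In round $r-1$, random $G$-splits reduce this to at most $nG$.

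Also in round $r-1$, split the remainder of each $B$ using one element of $R_B$ from each of its pieces that meets $R_B$. By \eqref{eq:missed}, Cauchy--Schwarz and Jensen's inequality, the new buckets that lie inside pieces have expected potential at most
\[
\E\sum_X\frac{|X|^{3/2}}{\sqrt G}\le\sqrt{\frac{n\,\E\Phi_0}G}\le nG.
\]
The new remainder in $B$ consists of pieces that miss $R_B$. By \eqref{eq:CS}, its expected squared size is at most
\[
k\sum_{P\subseteq B}|P|^2e^{-|P|\sqrt{G/|B|}}\le k^2|B|/G\le G|B|.
\]
These terms sum to at most $nG$. So every round has expected area $O(nG)$ and volume $O(n)$.

\paragraph{Large degree and odd $r\ge3$.}
Put $\gamma=G/k$ and $j=(r-3)/2$. By \eqref{eq:G},
\begin{equation}\label{eq:odd}
1\le\gamma\le\sqrt n,\qquad n\le G^{j+2},\qquad n\le k\gamma^6(k\gamma^3)^j.
\end{equation}
The \emph{main process} runs $j$ phases, after which $\E\Phi\le2nG^2$ by \eqref{eq:phases}. In round $r-2$ it performs random $G$-splits. From now on $B$ and $P$ denote the buckets and pieces of these splits, so $\E\sum_P|P|^2\le nG$. In round $r-1$ it splits each $B$ using $\lceil2G\rceil$ uniform draws from $B$, together with some additional landmarks called \emph{hints}. Only the remainders of these last splits can make round $r$ expensive.

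The hints come from samples of $U$. A sample can afford more queries per element, so it can be refined faster than $U$. For each $i\ge0$ with $\sigma_i=2^i\gamma^2\le n$, let $Z_i$ contain each element independently with probability $1/\sigma_i$. We process each $Z_i$ separately, alongside the main process and with independent randomness, starting from the single open set $Z_i$.
\begin{enumerate}
\item Repeat the following $j$ times, in two rounds each time. Perform a random $G\sigma_i$-split of every open set, and then a random $G\sigma_i$-split of every resulting bucket. \emph{Abandon} the remainders, which are not processed further.
\item In round $r-2$, cut each open set that has not been abandoned into at most $\lceil\gamma\rceil$ parts of nearly equal size, using as many parts as possible. Call $\Learn$ on each part.
\end{enumerate}
Each round of step 1 has expected area $O(G\sigma_i\cdot n/\sigma_i)=O(nG)$. In a bucket of size $b$, a piece of size $p$ is abandoned with probability at most $e^{-pG\sigma_i/b}$. The bucket thus loses at most $kb/(G\sigma_i)$ elements in expectation, and so
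\begin{equation}\label{eq:abandon}
\E[\text{number of abandoned elements of }Z_i]\le\frac{rn}{\gamma\sigma_i^2}.
\end{equation}
The sets that are kept lie inside pieces. By Lemma~\ref{lem:pieces} and \eqref{eq:odd}, their expected potential after step 1 is at most
\[
\frac{\E|Z_i|^2}{(G\sigma_i)^j}\le\frac{2n^2}{\gamma^4(k\gamma^3)^j}\le2nk\gamma^2.
\]
Step 2 therefore has expected area at most $2nk\gamma+n=O(nG)$. There are $O(\log n)$ samples, and $\sum_i\E|Z_i|\le2n$. Together they have expected area $O(rnG\log n)$ and expected volume $O(rn)$.

For each bucket $B$ of the main process and each $i$, consider the elements of $Z_i\cap B$ that were not abandoned. As hints, take a maximal subset of them in which no two are known to lie in the same piece of $B$. Every piece that contains such an element then contains a hint. Two of these hints in the same piece have unknown similarity, so they lie in different parts of the same open set of step 2. Hence each piece holds at most $\lceil\gamma\rceil$ hints from $Z_i$. The bucket $B$ receives $O(k\gamma\log n)=O(G\log n)$ hints in total, and round $r-1$ has area $O(nG\log n)$ and volume $O(n)$.

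It remains to bound the potential of the remainders. Condition on the main process through round $r-2$, which is independent of the samples. By \eqref{eq:CS}, we must bound $k\sum|P|^2$ over the pieces that receive no landmark in round $r-1$. We divide these pieces into two types.

The first type misses $Z_0$. Such a piece also misses the uniform draws from its bucket, and the two events are independent. These pieces contribute, in expectation, at most
\[
k\sum_B\sum_{P\subseteq B}\big(|P|e^{-|P|/\gamma^2}\big)\big(|P|e^{-|P|G/|B|}\big)\le k\sum_Bk\gamma^2\frac{|B|}G\le nG.
\]

The second type meets $Z_0$. Charge such a piece $P$ to the largest $i$ for which $Z_i$ meets it. Since $P$ has no hint, it contains an abandoned element of $Z_i$. If $i$ is not the last index, then $Z_{i+1}$ misses $P$. This event is independent of the process on $Z_i$, and it has probability at most $e^{-|P|/(2\sigma_i)}\le4\sigma_i^2/|P|^2$. If $i$ is the last index, then $|P|^2\le n^2\le4\sigma_i^2$. The pieces are disjoint, so by \eqref{eq:abandon} the second type contributes, in expectation, at most
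\[
k\sum_i4\sigma_i^2\cdot\frac{rn}{\gamma\sigma_i^2}=O(rnk\log n).
\]
Round $r$ thus has expected area $O(rnG\log n)$. This proves Proposition~\ref{prop:area}.\qed

\section{Weak Subset Queries}\label{sec:weak}

We first prove the non-adaptive Theorems~\ref{thm:NA} and~\ref{thm:det}. We then use Theorem~\ref{thm:NA} to implement $\Learn$.

\subsection{Proof Overview of Theorem~\ref{thm:NA}}

All queries are made at the start, and the decoding is iterative. The decoder keeps a set $K$ of pairs whose similarity it knows. For $x\ne y$, let $\simi_K(x,y)$ be the maximum, over paths from $x$ to $y$ in the graph $K$, of the smallest similarity along the path. It is $0$ if there is no path. This is the single-linkage clustering of the known pairs. It satisfies \eqref{eq:ultra} on distinct elements, and \eqref{eq:ultra} also implies $\simi_K\le\simi$. Call a pair \emph{wrong} if $\simi_K(x,y)<\simi(x,y)$, and \emph{correct} otherwise. A correct pair stays correct as $K$ grows.

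All errors of $\simi_K$ have the same sign, so they cannot cancel in a weak answer. Comparing the answer with its predicted value therefore tests whether the query contains a wrong pair. If it contains exactly one, the discrepancy gives the similarity of that pair. Once the clusters of size above $c$ are understood, every wrong pair lies in a cluster of size at most $c$. A random set of size $\sqrt{n/c}$ then usually contains at most one wrong pair, and $\Ot(n)$ such sets supply enough pairs to halve $c$.

\subsection{Non-adaptive Algorithm: Proof of Theorem~\ref{thm:NA}}

We use the following subroutine, which is proved in Section~\ref{sec:probe}.

\begin{lemma}[Probing a set]\label{lem:probe}
For every set $S$ with $|S|\ge2$, one can construct $O(\log|S|)$ subsets of $S$ with the following property. Given their weak answers, the weak answers on singletons, and any set $K$ of pairs with their similarities, one can decide whether $S$ contains exactly one wrong pair. If it does, one can find that pair and its similarity. The subsets do not depend on $K$, and all steps take polynomially many operations.
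\end{lemma}

To \emph{probe} $S$ is to query these subsets. For $|S|\le1$ it requires no queries. Put $\lambda=\ln(2n^2/\delta)$.

\paragraph{Queries.}
Query every singleton. For each $c\in\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$, let
\[
t_c=\max\big\{2,\ \min\{s,\lfloor\sqrt{n/c}\rfloor\}\big\}.
\]
Probe $\lceil16\lambda n^2/(ct_c^2)\rceil$ independent sets, each formed by $t_c$ uniform draws from $U$. We call these the sets of \emph{scale} $c$. Since $ct_c^2\ge\min\{cs^2,n/4\}$, there are $O(\lambda(n^2/s^2+n\log n))$ sets in total. This gives the stated query bound.

\paragraph{Decoding.}
Start with $K=\emptyset$ and go through the sets in order of decreasing scale. Whenever the current set contains exactly one wrong pair, add that pair to $K$. Output the hierarchy described by $\simi_K$ and the singleton answers.

\paragraph{Analysis.}
The \emph{blocks} of scale $c$ are the maximal clusters of size at most $c$. They partition $U$. A set \emph{isolates} a pair $\{x,y\}$ if this is its only pair of elements that share a block. Fix distinct $x,y$ in one block and write $t=t_c$. There are $t(t-1)$ ways to choose the draws that produce $x$ and $y$. The remaining draws, if there are any, fall into distinct other blocks with probability at least $1-t^2c/(2n)\ge1/2$. These events are disjoint, so a set of scale $c$ isolates $\{x,y\}$ with probability at least $t^2/(4n^2)$. It cannot isolate two different pairs.

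Let $C$ be a cluster with $c/2<|C|\le c$, and let $C'\subset C$ have size $a$, where $1\le a\le|C|/2$. At least $ac/4$ pairs cross the cut $(C',C\setminus C')$. One set isolates a crossing pair with probability at least $act^2/(16n^2)$. The probability that no set of scale $c$ does so is therefore at most $e^{-a\lambda}$. There are fewer than $n$ clusters with at least two elements, and
\[
n\sum_{a\ge1}n^ae^{-a\lambda}\le2n^2e^{-\lambda}=\delta.
\]
So with probability at least $1-\delta$, every such cluster is connected by pairs inside it that are isolated at its own scale. Assume that this happens.

We claim that when the decoder reaches scale $c$, every pair whose smallest common cluster has more than $c$ elements is correct. At the largest scale there is no such pair. Suppose the claim holds for $c$. Then every wrong pair lies within a block. A set that isolates $\{x,y\}$ thus contains no other wrong pair, and $\{x,y\}$ is correct once that set has been processed. After scale $c$, every cluster $C_v$ with $c/2<|C_v|\le c$ is connected by correct pairs, each of similarity at least the depth of $v$. Since $\simi_K$ satisfies \eqref{eq:ultra}, it is at least the depth of $v$ on all pairs in $C_v$. Hence every pair with lowest common ancestor $v$ is correct, which is the claim for $c/2$. After scale $2$ all pairs are correct.\qed

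\subsection{Finding a Wrong Pair: Proof of Lemma~\ref{lem:probe}}\label{sec:probe}

Let $f$ be a nonnegative symmetric function on pairs of distinct elements that satisfies \eqref{eq:ultra}. For $T=\{x_1,\dots,x_m\}$, put
\[
M_f(T)=\sum_{i=2}^m\max_{j<i}f(x_i,x_j).
\]
This does not depend on the ordering of $T$. To see this, fix $\theta\ge0$. The relation ``$x=y$ or $f(x,y)>\theta$'' is an equivalence relation on $T$, and the number of summands above $\theta$ is $m$ minus its number of classes. Integrating over $\theta$ gives $M_f(T)$.

The clusters containing $x_i$ form a chain. Those that also contain an earlier element have total weight $\max_{j<i}\simi(x_i,x_j)$. Therefore
\[
\wt(T)=\sum_{x\in T}\wt(\{x\})-M_{\simi}(T).
\]
From the weak answer on $T$ we can thus compute $\Delta(T)=M_{\simi}(T)-M_{\simi_K}(T)$. Every summand of this difference is nonnegative, and all of them vanish if $T$ has no wrong pair. If $\{x,y\}\subseteq T$ is wrong, order $T$ so that it starts with $x,y$. This shows that
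\[
\Delta(T)\ge\simi(x,y)-\simi_K(x,y)>0,
\]
with equality in the first step if no other pair in $T$ is wrong.

Query $S$ and a family of subsets of $S$ such that, for all distinct $x,y,z\in S$, some member contains $x$ and $y$ but not $z$. A uniformly random subset serves a given triple with probability $1/8$. Hence $O(\log|S|)$ subsets suffice, and the method of conditional expectations finds them.

If $\Delta(S)=0$, there is no wrong pair. Otherwise let $I$ be the intersection of all queried sets $T$ with $\Delta(T)>0$. By the choice of the family, $I$ is contained in every wrong pair of $S$. If there is just one wrong pair, then all those sets contain it, so $I$ equals that pair. If there are several, then $|I|\le1$. So $|I|=2$ exactly when the wrong pair is unique, and its similarity is then $\simi_K(x,y)+\Delta(S)$.\qed

\subsection{A Universal Family: Proof of Theorem~\ref{thm:det}}

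Query all singletons. Halve $U$ recursively in any fixed way, and decode from the smallest sets upward. Consider a set $W=X\sqcup Y$ of size $m$ in this recursion, and suppose that $\simi$ is known within $X$ and within $Y$. Let $K$ consist of those pairs and of the pairs between $X$ and $Y$ that have been found so far. We call the latter \emph{links}.

Let $x\in X$ and $y\in Y$ have smallest common cluster $C$. A path from $x$ has all its similarities at least $\simi(x,y)$ exactly when it stays in $C$. So $\{x,y\}$ is correct exactly when $C$ contains a link. The wrong pairs in $W$ therefore form a vertex-disjoint union of complete bipartite graphs, one between $C\cap X$ and $C\cap Y$ for each maximal cluster $C$ without a link. Such a graph is specified by a partition of $W$. Over all hierarchies and all choices of $K$, there are at most $m^m$ of them.

Fix one such graph with $N\ge1$ edges. Choose $p$ and $p'$ independently and uniformly from $\{2^{-1},\dots,2^{-J}\}$, where $J=\lceil2\log_2m\rceil+4$. Let $S$ contain each element of $X$ with probability $p$ and each element of $Y$ with probability $p'$, independently. Consider an edge whose component has $a$ vertices in $X$ and $b$ vertices in $Y$, so $ab\le N$. With probability $J^{-2}$ we have
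\[
\frac1{8a}<p\le\frac1{4a}\qquad\text{and}\qquad\frac a{8N}<p'\le\frac a{4N}.
\]
In that case $S$ contains the edge with probability at least $1/(64N)$. Given this, the expected number of other edges in $S$ is at most $ap+bp'+Npp'\le9/16$. Summing over the $N$ edges, $S$ contains exactly one edge with probability $\Omega(1/\log^2m)$.

By a union bound, some family of $O(m\log^3m)$ sets has, for every nonempty graph of this form, a member containing exactly one edge. Probe every set of this family. As long as $W$ has a wrong pair, Lemma~\ref{lem:probe} yields a new link, so all of $W$ is known after at most $m^2$ steps. The probes for $W$ cost $O(m\log^4m)$ queries. Summing over the recursion gives $O(n\log^5n)$.\qed

\subsection{Low-Round Weak Subset Query Algorithm}\label{sec:LRweak}

We now prove the weak part of Theorem~\ref{thm:subset}. For the upper bound we may assume $r\le2\lceil\log_kn\rceil$, since $G$ equals its minimum value $k$ at that number of rounds. Run the algorithm of Proposition~\ref{prop:area}, and stop it if its area or volume is about to exceed ten times the bound on its expectation. This happens with probability at most $1/5$. The area is now at most $Q=\Ot(nG)$ and the volume is at most $V=\Ot(n)$.

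For any nonempty $W\subseteq U$, the nonempty sets $C_v\cap W$ form a hierarchy on $W$, where the weights of equal sets are added. It has the same similarities and weak answers as the original. We can therefore implement $\Learn(W)$ in one round by Theorem~\ref{thm:NA}, with $\delta=1/(10V)$, using $\Ot(|W|^2/s^2+|W|)$ queries. There are at most $V$ calls, so the algorithm succeeds with probability at least $0.7$. It makes $\Ot(Q/s^2+V)$ queries in total.

The lower bound $\Omega(nG/s^2)$ follows from Theorem~\ref{thm:LB}, because each query can be replaced by $s^2$ pair queries in the same round. For the lower bound $\Omega(n)$, fix a binary tree with internal weights $1$, and choose the leaf weights independently and uniformly from $\{1,\dots,n\}$. There are $n^n$ instances and at most $2n^2$ possible answers to a query. An algorithm with $q$ queries thus needs $(2n^2)^q\ge\frac23n^n$.\qed

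\section{Strong Subset Queries}\label{sec:strong}

Finally, we prove the strong part of Theorem~\ref{thm:subset}. We use the stopped algorithm of Section~\ref{sec:LRweak}, which has area at most $Q$ and volume at most $V$. If $|W|>s/2$, implement $\Learn(W)$ by the covering used in \cite{BMS25}: cut $W$ into parts of size $\lfloor s/2\rfloor$, the last possibly smaller, and query the union of every two parts. This takes $O(|W|^2/s^2)$ queries. The smaller sets of a round are packed greedily into queries of size at most $s$, so that every query but the last holds sets of total size above $s/2$. The total number of queries is
\[
O\Big(\frac Q{s^2}+\frac Vs+r\Big)=\Ot\Big(\frac{nG}{s^2}+\frac ns\Big).
\]

The lower bound $\Omega(nG/s^2)$ again follows from Theorem~\ref{thm:LB}. For the other term, fix a binary tree with internal weights $1$, and choose each leaf weight independently and uniformly from $\{1,2\}$. An algorithm that makes fewer than $n/s$ queries leaves some element out of all of them. It guesses the weight of that leaf correctly with probability at most $1/2$. This completes the proof of Theorem~\ref{thm:subset}.\qed

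\begin{thebibliography}{WSSB77}

\bibitem[AAV86]{AAV86} N.~Alon, Y.~Azar and U.~Vishkin. Tight complexity bounds for parallel comparison sorting. In \emph{FOCS}, 1986.

\bibitem[AGMO20]{AGMO20} R.~Afshar, M.~T.~Goodrich, P.~Matias and M.~C.~Osegueda. Reconstructing biological and digital phylogenetic trees in parallel. In \emph{ESA}, 2020.

\bibitem[BG23]{BG23} P.~Bastide and C.~Groenland. Tight distance query reconstruction for trees and graphs without long induced cycles. arXiv preprint, 2023.

\bibitem[BLMS24]{BLMS24} H.~Black, E.~Lee, A.~Mazumdar and B.~Saha. Clustering with non-adaptive subset queries. In \emph{NeurIPS}, 2024. arXiv:2409.10908.

\bibitem[BMS25]{BMS25} H.~Black, A.~Mazumdar and B.~Saha. Learning partitions with optimal query and round complexities. In \emph{COLT}, 2025. arXiv:2505.05009.

\bibitem[CDS26]{CDS26} D.~Chakrabarty, A.~Dudeja and D.~Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

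\bibitem[CL24]{CL24} D.~Chakrabarty and H.~Liao. Learning partitions using rank queries. In \emph{FSTTCS}, 2024. arXiv:2409.13092.

\bibitem[CS89]{CS89} K.~L.~Clarkson and P.~W.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[EK18]{EK18} E.~Emamjomeh-Zadeh and D.~Kempe. Adaptive hierarchical clustering using ordinal queries. In \emph{SODA}, 2018. arXiv:1708.00149.

\bibitem[Fai92]{Fai92} D.~P.~Faith. Conservation evaluation and phylogenetic diversity. \emph{Biological Conservation}, 61, 1992.

\bibitem[Hei89]{Hei89} J.~J.~Hein. An optimal algorithm to reconstruct trees from additive distance data. \emph{Bulletin of Mathematical Biology}, 51, 1989.

\bibitem[KZZ03]{KZZ03} V.~King, L.~Zhang and Y.~Zhou. On the complexity of distance-based evolutionary tree reconstruction. In \emph{SODA}, 2003.

\bibitem[MZ21]{MZ21} C.~Mathieu and H.~Zhou. A simple algorithm for graph reconstruction. In \emph{ESA}, 2021.

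\bibitem[PS04]{PS04} L.~Pachter and D.~Speyer. Reconstructing trees from subtree weights. \emph{Applied Mathematics Letters}, 17, 2004. arXiv:math/0311156.

\bibitem[WSSB77]{WSSB77} M.~S.~Waterman, T.~F.~Smith, M.~Singh and W.~A.~Beyer. Additive evolutionary trees. \emph{Journal of Theoretical Biology}, 64, 1977.

\end{thebibliography}

\end{document}
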